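# About dense Kohonen strings and grids with Gaussian-like neighbourhoods: self-organization from Whitney's dimension on

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dimensions in which Kohonen's ordering theorem holds for a string ($k=1$) or a grid ($k=2$) with a continuum of units. The gain is constant, and the neighbourhood function is positive, analytic and decreasing (e.g. a Gaussian of any width). The stimuli have a bounded, compactly supported density on $\mathbb R^d$, bounded below on some ball. We prove that the embeddings form an almost surely absorbing set, reached almost surely from every analytic initial state, if and only if $d\ge 2k+1$ or $d=k=1$. For fine finite lattices with a neighbourhood width proportional to the lattice size, we deduce that when $d\ge2k+1$ arbitrary bounded initial weights become ordered with high probability. In particular, for $d\ge3$ such a string is organized in the sense of Fort and Pagès with probability tending to one.

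## Introduction

Fort and Pagès [7] call an algorithm *strongly self-organizing* when its set of organized states has two properties:

- it is absorbing,
- it is reached in an almost surely finite time from every initial state.

The Kohonen string with scalar stimuli is the model case. They show that the nearest neighbour string in the plane fails the test, by dragging it into a loop, and they recall the question of finding a non trivial absorbing set when $d>1$. The survey [3] reports a general belief that no such set exists.

We take up the question for many units and a smooth neighbourhood function whose width is a fixed, arbitrarily small, fraction of the lattice. In the limit a state is a map from $[0,1]^k$ to $\mathbb R^d$, and the counterpart of a monotone state is an *embedding*. Our aim is to establish the following table. Here "yes" means that the algorithm with a continuum of units, under the assumptions of section 2, strongly self-organizes onto the embeddings.

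| | $d=1$ | $d=2$ | $d=3,4$ | $d\ge5$ |
|---|---|---|---|---|
| string | yes | no | **yes** | **yes** |
| grid | no | no | no | **yes** |

The upper left entry is a version of the classical ordering theorem. Self-organization is lost in the plane and comes back in dimension $2k+1$, the dimension of Whitney's theorem on generic embeddings [12]. For lattices of dimension $k\ge3$ we prove it when $d\ge2k+2$.

Genericity alone does not give the result. The algorithm may start from a degenerate state, and each step offers only $d$ random parameters, which also decide the winner. Moreover finite lattices require bounds that are uniform in time. We obtain such bounds, and conclude that above the threshold a fine lattice, however disordered at the start, is ordered with high probability at every late enough time. We do not claim an absorbing set for finite lattices, and nearest neighbour functions are not covered.

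## 1 About the notion of ordered state

### 1.1 A continuum of units

The unit set is $S:=[0,1]^k$, and $|\cdot|$ denotes the Euclidean norm.

**Definition 1** *For $x\in C^1(S,\mathbb R^d)$ set*
$$\beta(x):=\inf_{s\ne s'}\frac{|x(s)-x(s')|}{|s-s'|}.$$
*The set of ordered states is $\mathcal E:=\{x:\beta(x)>0\}$.*

These are the injective immersions. The function $\beta$ is continuous on $C^1$. When $d=k=1$, $\mathcal E$ consists of the functions whose derivative has a constant strict sign.

Double points and singular tangents can be treated together. Let $\mathcal P$ be the compact set of the $p=(s,s',\nu)$ with $s,s'\in S$, $|\nu|=1$ and $s'-s=|s'-s|\nu$. We call $p$ a *pair*, and a *diagonal* pair if $s=s'$. Put
$$D_px:=\int_0^1Dx(s+\tau(s'-s))\,\nu\,d\tau,\qquad Z(x):=\{p\in\mathcal P: D_px=0\}.$$
Thus $D_px$ is a difference quotient or a directional derivative, and $\beta(x)=\min_p|D_px|$. The map $x$ is an immersion iff $Z(x)$ contains no diagonal pair, and $x\in\mathcal E$ iff $Z(x)=\emptyset$. We denote by $H_p$ the hyperplane of $\mathbb R^k$ through $(s+s')/2$ orthogonal to $\nu$.

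### 1.2 Finite lattices

The unit set is now $\mathbf I_n:=\{0,\frac1n,\dots,1\}^k$. Following [7], a basis of $\mathbb Z^k$ is *minimal* for a norm if its longest vector is as short as possible. A state with distinct weights belongs to the set $\mathcal O$ of *organized* states if, for some norm, units $i$ and $i+e/n$ have touching Voronoï cells whenever $e$ belongs to a minimal basis. For a string this concerns consecutive units, whatever the norm.

Fix a constant $L\ge1$.

**Definition 2** *A state $(x_i)_{i\in\mathbf I_n}$ is $\eta$-ordered, $0<\eta\le1$, if there is some $y\in C^2(S,\mathbb R^d)$ with $\|Dy\|,\|D^2y\|\le L$, $\beta(y)\ge\eta$ and $|x_i-y(i)|\le n^{-2}$ for all $i$.*

**Proposition 1** *There is a constant $C(L)$ such that, if $n\eta^4\ge C(L)$, every $\eta$-ordered state has the following properties.*

*(a) $\frac\eta2|i-j|\le|x_i-x_j|\le2L|i-j|$ for all units $i,j$.*

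*(b) Let $k\le2$, let $e$ belong to a minimal basis for the norm $z\mapsto|Dy(i)z|$, and let $j=i+e/n\in\mathbf I_n$. Then the closed ball with diameter $[x_i,x_j]$ contains no other weight. Hence the Voronoï cells of $i$ and $j$ share a facet.*

*(c) If $k=1$, then $x\in\mathcal O$ and the string is the unique Euclidean minimal spanning tree of its weights.*

Property (c) says that the order of the units can be read, up to reversal, from the unlabelled weights. For $d=1$ it is exactly monotonicity. Its use for densely sampled arcs is classical [5]. For a grid, (b) is the condition of [7] with a norm that varies continuously over the lattice. We do not claim that a single norm suffices.

**Proof:** (a) is immediate, since $|i-j|\ge1/n$ for $i\ne j$. Fix $i$, and set $A:=Dy(i)$ and $\varphi(z):=n(x_{i+z/n}-x_i)$. Then $|Az|\ge\eta|z|$ and $|\varphi(z)-Az|\le3L|z|^2/n$.

(b) Comparison with the standard basis gives $|Ae|\le L$. So $|e|\le L/\eta$ and $|\varphi(e)|\le2L$. Suppose that the ball contains the weight of $i+z/n$ with $z\ne0,e$, that is, $\varphi(z)\cdot(\varphi(z)-\varphi(e))\le0$. Then $|\varphi(z)|\le2L$, and $|z|\le4L/\eta$ by (a). Consequently
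$$Az\cdot A(z-e)\le O(1/(n\eta^2)).$$

If $z$ is collinear with $e$, then $z=le$ for an integer $l\neq0,1$, and the left side is at least $2\eta^2$. Otherwise $z$ and $z-e$ are independent. A planar lattice has a basis achieving its successive minima, so one of $|Az|$, $|A(z-e)|$ is at least $|Ae|$. Hence
$$Az\cdot A(z-e)=\tfrac12\big(|Az|^2+|A(z-e)|^2-|Ae|^2\big)\ge\eta^2/2 .$$
Both cases are impossible when $n\eta^4$ is large.

(c) By (b), $x\in\mathcal O$. It remains to see that a chord from $i$ to $i+z/n$, $z\ge2$, is strictly longer than every link between these two units. If $z>4L/\eta$ this follows from (a). Otherwise, after multiplication by $n$ and up to errors $O(1/(n\eta^2))$, the chord has length $z|A|$ and the links have length $|A|\ge\eta$. □

## 2 The Kohonen algorithm

The gain $\varepsilon\in(0,1)$ is constant. The following assumptions hold throughout.

- **Neighbourhood function.** $\sigma(s,w)=g(|s-w|^2)$, where $g$ is real analytic near $[0,k]$, $g(0)=1$, and $g>0$, $g'<0$ on $[0,k]$.
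- **Stimuli.** They are i.i.d. Their law $\mu$ has a bounded density with compact support, and this density is bounded below by a positive constant on some ball.

After a similarity, this ball is the open unit ball $B$ of $\mathbb R^d$. Let $R\ge1$ bound the norm of the stimuli. Set
$$c_w:=1-\varepsilon\sigma(\cdot,w),\qquad T_{\omega,w}x:=\omega+c_w\,(x-\omega).$$
A *winner* for $(x,\omega)$ is any unit $w$ minimizing $|\omega-x(w)|$. The algorithm, on $S$ or on $\mathbf I_n$, is
$$X_t=T_{\omega_t,w_t}X_{t-1},\qquad w_t\text{ a winner for }(X_{t-1},\omega_t).$$
Ties may be broken in any way that does not anticipate future stimuli.

For finite strings with $d=1$, the ordering sketched by Kohonen [8] was proved in [2] and [1]; see [4] for decreasing neighbourhood functions. In higher dimension, Flanagan [6] shows that coordinatewise monotone states are reached with positive probability, and Sadeghi [10] proves convergence in distribution. Neither result says that the long run state is likely to be ordered. A continuum of units is used by Ritter and Schulten [9] to study the stationary state, once ordering is assumed.

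**The state space.** On $S$ we start from maps that are real analytic near $S$. If $U$ is a small enough convex open neighbourhood of $S$ in $\mathbb C^k$, all the $c_w$ extend holomorphically to $U$ with $|c_w|\le\kappa<1$. For the supremum norm on $U$,
$$\|T_{\omega,w}x\|_U\le\kappa\|x\|_U+2|\omega|.\tag{1}$$
Take $M\ge2R/(1-\kappa)$, and let $\mathcal K$ be the set of holomorphic maps on $U$, real on $S$, with $\|x\|_U\le M$. By (1) the algorithm preserves $\mathcal K$. By Montel's theorem $\mathcal K$ is compact in $C^1(S,\mathbb R^d)$. From now on $L\geq 1$ bounds the first two derivatives of its elements on $S$. Every analytic initial state belongs to $\mathcal K$ for suitable $U$ and $M$. Constants may depend on $k,d,\varepsilon,g,\mu,R$ and $\mathcal K$.

**Definition 3** *Let $\delta\ge0$. A $\delta$-run is a process $(X_t,\omega_t,w_t)$, adapted to a filtration $(\mathcal F_t)$, such that $X_0\in\mathcal K$, $\omega_t$ has law $\mu$ and is independent of $\mathcal F_{t-1}$, $w_t\in S$, $X_t=T_{\omega_t,w_t}X_{t-1}$, and*
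$$|\omega_t-X_{t-1}(w_t)|\le\operatorname{dist}(\omega_t,X_{t-1}(S))+\delta .$$
*A run is a $0$-run.*

A $\delta$-run shifted by $t$ and conditioned on an event of $\mathcal F_t$ is again a $\delta$-run. So a bound valid for all $\delta$-runs also holds conditionally on the past. All our uniform estimates rest on the next observation.

**Lemma 1** *(Compactness lemma) Let $E_1\subset E_2\subset\cdots$ be open sets of paths of a fixed length, and let $q\ge0$. Assume that $\mathbb P(\bigcup_lE_l)>q$ for every run. Then there exist $l$, $\delta>0$ and $q'>q$ such that $\mathbb P(E_l)\ge q'$ for every $\delta$-run.*

**Proof:** Otherwise there are $(1/l)$-runs whose laws satisfy $\mathbb P_l(E_l)\le q+1/l$. The path space is compact, so a subsequence converges weakly to some $\mathbb P$. The conditions of Definition 3, independence included, pass to the limit. Thus $\mathbb P$ is the law of a run. As $E_j$ is open, $\mathbb P(E_j)\le q$ for every $j$, a contradiction. □

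## 3 Strong self-organization in high dimension

We consider the condition
$$d\ge2k+2,\qquad\text{or}\qquad d=2k+1\ \text{ and }\ k\le2.\tag{W}$$
For strings and grids it simply reads $d\ge2k+1$.

**Theorem 1** *Assume (W), and let $\tau:=\inf\{t:X_t\in\mathcal E\}$. For every run, almost surely $X_t\in\mathcal E$ for all $t\ge\tau$. Moreover there are $C,c>0$ such that $\mathbb P(\tau>t)\le Ce^{-ct}$ for every run and every $t$.*

**Proof of the theorem:** For $p=(s,s',\nu)$, the product rule and the mean value theorem give
$$D_p(T_{\omega,w}x)=c_w(s')\,D_px+(D_pc_w)\,(x(s)-\omega),\tag{2}$$
$$|D_pc_w|=2\varepsilon\,|g'(\zeta)|\operatorname{dist}(w,H_p)\quad\text{for some }\zeta\in[0,k].\tag{3}$$
We first study how the set $Z(X_t)$ of defects changes in one step. Then we show that the winners move enough to empty it.

**Step 1: one update.** Parts (a) and (b) below hold for any $w$. Part (b) is Whitney's secant argument [12] (see also [11]), which applies because all the weights move along rays toward one point. Part (c) uses the rule that selects the winner.

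**Lemma 2** *Let $d\ge2k+1$. There is a Borel set $N\subset\mathcal K\times\mathbb R^d$, whose section at each $x$ is Lebesgue null, such that the following holds for $(x,\omega)\notin N$, $w\in S$ and $y:=T_{\omega,w}x$.*

*(a) If $p\in Z(x)\cap Z(y)$, then $w\in H_p$.*

*(b) $Z(y)\setminus Z(x)$ is countable and contains no diagonal pair. It is empty if $d\ge2k+2$.*

*(c) It is also empty if $d=2k+1$, $k\le2$, $x$ is an immersion and $w$ is a winner for $(x,\omega)$.*

**Proof:** Each set of $(x,\omega)$ discarded below is the projection of a $\sigma$-compact set, hence Borel.

(a) Discard the null set $x(S)$. Then (2) forces $D_pc_w=0$, and (3) concludes.

(b) If $D_py=0\ne D_px$, then (2) shows that $\omega\in x(s)+\mathbb R\,D_px$. For a diagonal pair, $\omega$ therefore lies in the image of $(s,z)\mapsto x(s)+Dx(s)z$. This map has $2k<d$ variables, so we may discard its image.

For any other pair, $\omega$ is a value of
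$$\Psi(s,s',\lambda):=x(s)+\lambda\,(x(s')-x(s)),$$
which has $2k+1$ variables. If $d\ge2k+2$, discard the image of $\Psi$. If $d=2k+1$, discard its critical values, which form a null set by Sard's theorem. The preimages of any other value are isolated, hence countable.

(c) Fix an immersion $x\in\mathcal K$ and a relatively open face $Q$ of the cube $S$, of dimension $j\in\{0,\dots,k\}$. For $w\in Q$, let $A$ be the $d\times j$ matrix of the derivatives of $x$ at $w$ along $Q$. It has rank $j$. If $w$ wins, then $\omega$ belongs to the affine space
$$N_w:=x(w)+\ker A^{\top},\qquad \dim N_w=2k+1-j.$$
We claim that, for fixed $w$, the stimuli in $N_w$ that create a new non diagonal pair form a null subset of $N_w$.

Such a pair satisfies $x(s)\ne x(s')$ and
$$c_w(s)\,(x(s)-\omega)=c_w(s')\,(x(s')-\omega).\tag{4}$$
Hence $c_w(s)\ne c_w(s')$ and
$$\omega=\Psi_w(s,s'):=\frac{c_w(s)x(s)-c_w(s')x(s')}{c_w(s)-c_w(s')}.$$
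Multiplying (4) by $A^\top$ gives $F(s)=F(s')$, where
$$F(s):=c_w(s)\,A^\top(x(s)-x(w))\in\mathbb R^j$$
does not depend on $\omega$.

The map $F$ is analytic on the connected set $U\cap\mathbb R^k$, and $DF(w)=(1-\varepsilon)A^\top Dx(w)$ has rank $j$. So the set $\Gamma$ where the rank of $DF$ is less than $j$ lies in the zero set of a nonzero analytic function (it is empty if $j=0$). It is therefore covered by countably many submanifolds of dimension $k-1$.

Outside $\Gamma\times\Gamma$, the set $\{F(s)=F(s')\}$ is a submanifold of dimension $2k-j$. The set $\Gamma\times\Gamma$ is covered by countably many submanifolds of dimension $2k-2$, and $2k-2\le2k-j$ because $j\le k\le2$. Since $\Psi_w$ is smooth where it is defined, the stimuli in question form a set of Hausdorff dimension at most $2k-j<\dim N_w$. This proves the claim.

By Fubini's theorem, the corresponding $(w,\omega)$ form a null subset of the $d$-dimensional manifold $\{(w,\omega):w\in Q,\ \omega\in N_w\}$. Its image under the smooth map $(w,\omega)\mapsto\omega$ is null in $\mathbb R^d$. We discard this image for each of the finitely many faces. □

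Along a run, almost surely $(X_{t-1},\omega_t)\notin N$ for all $t$. In particular $\mathcal E$ is absorbing under (W).

**Step 2: the winners leave every hyperplane.** Define
$$\theta(w_1,\dots,w_m):=\inf_H\max_{t\le m}\operatorname{dist}(w_t,H),$$
where $H$ ranges over the affine hyperplanes of $\mathbb R^k$. This function is continuous. It is positive iff the $w_t$ affinely span $\mathbb R^k$.

**Lemma 3** *Let $d\ge2k+1$. There exist an integer $m_0$ and $\gamma,q_0,\delta_0>0$ such that every $\delta_0$-run satisfies $\mathbb P(\theta(w_1,\dots,w_{m_0})>\gamma)\ge q_0$.*

**Proof:** Choose $t_0$ with $\kappa^{t_0}M<1/2$ and set $m_0:=t_0+k+1$. By Lemma 1 it suffices to prove that $\mathbb P(\theta(w_1,\dots,w_{m_0})>0)>0$ for every run.

Let $G_j$ be the event that $X_{t_0+j}(S)\subset B$ and that $w_{t_0+1},\dots,w_{t_0+j}$ are affinely independent. The event $G_1$ occurs when the first $t_0+1$ stimuli have norm less than $1/2$. So $\mathbb P(G_1)>0$.

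Suppose that $\mathbb P(G_j)>0$ with $j\le k$. On $G_j$, write $x:=X_{t_0+j}$ and let $H\ne\mathbb R^k$ be the affine span of these $j$ winners. We claim that almost surely $x(S)\ne x(S\cap H)$.

Otherwise every $s\in S\setminus H$ has a partner $s'\in S\cap H$ with $x(s)=x(s')$. This gives uncountably many pairs in $Z(x)$. By Lemma 2(b), one of them, say $p$, belongs to $Z(X_t)$ for all $t_0\le t\le t_0+j$. By Lemma 2(a), the $j$ winners lie in $H_p$. Then $s'\in H\subset H_p$, which is absurd because $H_p$ is the bisector of two distinct points $s$ and $s'$.

It follows that the open set
$$\{\omega\in B:\operatorname{dist}(\omega,x(S))<\operatorname{dist}(\omega,x(S\cap H))\}$$
is not empty. A stimulus in this set has all its winners outside $H$, and keeps the weights in $B$. Hence $\mathbb P(G_{j+1})>0$, and by induction $\mathbb P(G_{k+1})>0$. □

**Step 3: conclusion.** Cut time into blocks of length $m_0$, and call a block *good* if its winners affinely span $\mathbb R^k$. Given the past, each block is good with probability at least $q_0$. By Lemma 2(a), no pair stays in $Z(X_t)$ throughout a good block.

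Diagonal pairs are never created. So $X_t$ is an immersion at all times from the end of the first good block on. From then on $Z(X_t)$ is non increasing, by Lemma 2(b) or (c). It is therefore empty at the end of the second good block. The waiting time for two good blocks has an exponential tail. □

Lemma 2 concerns a single update. Hence under (W) the analytic embeddings remain absorbing for any deterministic schedule of gains and neighbourhood functions of the above type, for instance decreasing gains and shrinking Gaussians.

## 4 Strings and grids in low dimension

A map $x\in C^1(S,\mathbb R^d)$ has a *transversal double point* if $(s,s')\mapsto x(s)-x(s')$ vanishes, with a surjective differential, at two distinct interior points $s,s'$ of $S$. Let $\mathcal G$ be the set of these maps. It is open, disjoint from $\mathcal E$, and invariant under the invertible affine maps of $\mathbb R^d$.

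**Theorem 2** *Let $k\le2$ and $d\le2k$.*

*(a) If $(k,d)\ne(1,1)$, there exist $m$ and $q>0$ such that $\mathbb P(X_m\in\mathcal G)\ge q$ for every run. Every run almost surely visits $\mathcal G$ infinitely often.*

*(b) If $k=d=1$, the conclusions of Theorem 1 hold.*

Theorems 1 and 2 together give the table of the introduction.

**Proof of the theorem:** As in [7], we build a deterministic path and then perturb it.

**Step 1: reduction to one initial state.** Say that $x$ *leads to* an open set $G\subset C^1(S,\mathbb R^d)$ if some finite sequence of stimuli in $\mathbb R^d$ brings $x$ into $G$ for every choice of the winners. This remains true after small changes of $x$ and of the stimuli. Indeed $S$ is compact, the update is continuous in $(x,\omega,w)$, and a limit of winners is a winner.

Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$ and $x_*:=-\sigma(\cdot,0)\,e_1$.

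**Lemma 4** *Let $G$ be open, and invariant under positive dilations of $\mathbb R^d$ and under the symmetries of $S$. If $x_*$ leads to $G$, there are open balls $B_1,\dots,B_m\subset B$ such that stimuli $\omega_t\in B_t$, $t\le m$, bring every $X_0\in\mathcal K$ into $G$, whatever the winners.*

**Proof:** Let $\rho>0$ be small. All the estimates on states are in $C^1$, uniformly in $X_0$ and in the winners.

By (1), a long enough sequence of stimuli of norm less than $\rho^3$ gives a state $O(\rho^3)$. Next, a stimulus within $\rho^3$ of $\rho^2e_1$, with some winner $w$, gives
$$x=\varepsilon\rho^2\sigma(\cdot,w)\,e_1+O(\rho^3).$$
Then take $\omega$ within $\rho^3$ of $-\rho e_1$. We have
$$|\omega-x(s)|^2=|\omega|^2+2\varepsilon\rho^3\sigma(s,w)+O(\rho^4).$$
So any winner $w'$ minimizes $\sigma(\cdot,w)$ up to $O(\rho)$. The exact minimizers are the points of $S$ farthest from $w$, and these are vertices. By compactness, $w'$ lies within $o(1)$ of a vertex $a$ as $\rho\to0$.

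The new state is thus $\varepsilon\rho\,(-\sigma(\cdot,a)e_1+o(1))$. Up to a dilation and a symmetry of $S$, it is as close to $x_*$ as we wish. We finish with small balls around the stimuli that lead $x_*$ to $G$, multiplied by $\varepsilon\rho$. For $\rho$ small, all the balls lie in $B$. □

Successive blocks of $m$ stimuli fall in $B_1\times\dots\times B_m$ independently, with the same positive probability. To prove (a) it is therefore enough to show that $x_*$ leads to $\mathcal G$.

**Step 2: one coordinate steers and the others are free.**

**Lemma 5** *Suppose that the scalar algorithm started from $f_0\in C^1(S,\mathbb R)$, with stimuli $\xi_1,\dots,\xi_m$, has unique winners $w_1,\dots,w_m$ and ends at $f$. Let $V$ be the linear span of $1$ and of the products $c_{w_t}\cdots c_{w_m}$, $1\le t\le m$. If $(f,h_2,\dots,h_d)\in\mathcal G$ for some $h_2,\dots,h_d\in V$, then $f_0e_1$ leads to $\mathcal G$.*

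**Proof:** Together with $1$, the functions $\phi_t:=(1-c_{w_t})c_{w_{t+1}}\cdots c_{w_m}$ span $V$. After a translation we may write $(h_2,\dots,h_d)=\sum_t\phi_ty_t$ with $y_t\in\mathbb R^{d-1}$.

Use the stimuli $(\xi_t,\rho y_t)$. As $\rho\to0$, any winners converge to the $w_t$, by uniqueness and induction on $t$. Once its last $d-1$ coordinates are divided by $\rho$, the final state converges in $C^1$ to $(f,h_2,\dots,h_d)$. So it belongs to $\mathcal G$ for small $\rho$. □

**Step 3: the grid with $d\le4$.** Let $a:=(0,0)$, $b:=(1,1)$ and $\sigma_a:=\sigma(\cdot,a)$. Start from $f_0=-\sigma_a$. Present the stimulus $0$ three times, and then the stimulus $-1$ three times.

In the first phase the distance to the stimulus is $c_b^{\,j}\sigma_a$, $j=0,1,2$, which is minimal only at $b$. In the second phase it is $c_a^{\,j}(1-c_b^3\sigma_a)$, which is minimal only at $a$. So the winners are $b,b,b,a,a,a$.

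The functions $(u,v):=(c_a,c_b)$ are smooth coordinates on the triangle $0<s_2<s_1<1$. In these coordinates
$$f=-1+u^3\Big(1-\frac{v^3(1-u)}{\varepsilon}\Big),\qquad V=\{P(u)+u^3Q(v):\ \deg P,\deg Q\le3\}.$$
We have $\partial_uf>0$ and $\partial_vf<0$. A level curve of $f$ therefore contains two points $s,s'$ at which both $u$ and $v$ differ.

The values and the gradients of an element of $V$ at $s$ and $s'$ can be prescribed freely. One first chooses $Q$ to fix the two $v$-derivatives, and then $P$ by Hermite interpolation. Since $d\le4$, we can choose $h_2,\dots,h_d\in V$ with $h_l(s)=h_l(s')$ such that the $d$ vectors
$$(Df(s),-Df(s')),\qquad (Dh_l(s),-Dh_l(s')),\quad 2\le l\le d,$$
are independent in $\mathbb R^4$. By Lemma 5, $x_*$ leads to $\mathcal G$.

**Step 4: the string in the plane.** Take $w_0\in(0,1/2)$ and $f_0:=\sigma(\cdot,w_0)$, which is minimal only at $1$. Present three times a stimulus $\xi<f_0(1)$. The winner is always $1$, and $f=\xi+c_1^3(f_0-\xi)$ is again minimal only at $1$. Moreover
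$$f'(0)=c_1(0)^3f_0'(0)+3c_1(0)^2c_1'(0)\,(f_0(0)-\xi).$$
This is positive if $w_0$ is close to $1/2$ and $\xi$ is close to $f_0(1)$. Hence there are $0<s<s'<1$ with $f(s)=f(s')$ and $f'(s)>0$.

Here $V$ consists of the cubic polynomials in $c_1$, and $c_1'<0$ on $(0,1)$. So some $h\in V$ has $h(s)=h(s')$, $h'(s)=0$ and $h'(s')=1$. Then $(f,h)\in\mathcal G$. By Lemma 5 and a rotation, $\sigma(\cdot,w_0)e_2$ leads to $\mathcal G$.

Finally, present to $x_*$ the stimulus $x_*(w_0)+\lambda e_2$. Its only winner is $w_0$. The new state, divided by $\varepsilon\lambda$, converges to $\sigma(\cdot,w_0)e_2$ as $\lambda\to+\infty$. Thus $x_*$ leads to $\mathcal G$, and (a) is proved.

**Step 5: $k=d=1$.** The absorption argument is the classical one. Let $x'>0$ and let $w$ be the winner for $\omega$. For $s\ne w$, both $\partial_s\sigma(s,w)$ and $\omega-x(s)$ have the sign of $w-s$. Hence
$$(T_{\omega,w}x)'=c_wx'+\varepsilon\,\partial_s\sigma(\cdot,w)\,(\omega-x)>0 .$$
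The case $x'<0$ is symmetric. The stimulus $0$ turns $x_*$ into $-c_1\sigma(\cdot,0)$, whose derivative is positive on $[0,1]$. Lemma 4 with $G=\mathcal E$ then gives the exponential tail of $\tau$. □

## 5 Back to finite lattices

Let $X_t$ now be the algorithm on $\mathbf I_n$. The initial weights are arbitrary points of norm at most $R$, with no regularity in the index. Set
$$t_n:=\left\lceil\frac{\log(Rn^2)}{\log(1/\kappa)}\right\rceil .$$

**Theorem 3** *The following statements hold uniformly in the initial weights and in $t\ge t_n$.*

*(a) Assume (W). For every $\pi\in(0,1)$ there is an $\eta>0$ such that, for $n$ large, $X_t$ is $\eta$-ordered with probability at least $\pi$. In particular, for the string with $d\ge3$, $\mathbb P(X_t\in\mathcal O)\to1$ as $n\to\infty$.*

*(b) If $d\ge2k+2$, there is an $\alpha>0$ such that, for $n$ large and with probability at least $1-n^{-\alpha}$, the state is $n^{-1/5}$-ordered at all the times in $[t,t+n^\alpha]$.*

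*(c) If $k\le2$ and $2\le d\le2k$, there is a $q>0$ such that, for $n$ large and with probability at least $q$, the piecewise linear (bilinear if $k=2$) interpolation of $X_t$ takes the same value at two points of $S$ at distance at least $q$.*

Proposition 1 applies to the states in (a) and in (b).

**Proof of the theorem:**

**Step 1: the smooth part of the state.** Define $Y_0:=0$ and $Y_t:=T_{\omega_t,w_t}Y_{t-1}$ on the whole of $S$, with the stimuli and winners of the lattice algorithm. Then $Y_t\in\mathcal K$ and
$$|X_t(i)-Y_t(i)|=|X_0(i)|\prod_{u\le t}c_{w_u}(i)\le R\kappa^t,\qquad i\in\mathbf I_n.$$
This has two consequences. First, for $t\ge t_n$, $X_t$ is $\eta$-ordered as soon as $\beta(Y_t)\ge\eta$. Second,
$$(Y_{t+u})_{u\ge0}\ \text{ is a $\delta$-run with }\ \delta=2R\kappa^t+L\sqrt k/n .\tag{5}$$

**Step 2: proof of (a).** By Theorem 1 there is an $m$ such that every run lies in $\mathcal E$ at time $m$ with probability greater than $\pi$. Apply Lemma 1 to the events that $\beta>1/l$ at time $m$. It provides $\eta=1/l$ and $\delta>0$. By (5), $Y$ shifted by $t-m$ is a $\delta$-run for $n$ large and all $t\ge t_n$. So $\mathbb P(\beta(Y_t)>\eta)\ge\pi$.

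**Step 3: proof of (b).** Fix $p=(s,s',\nu)$ and put $\Delta_u:=D_pY_u$. Let $\ell_u$ be the distance from $\omega_u$ to the line through $Y_{u-1}(s)$ with direction $\Delta_{u-1}$ (with direction $e_1$ if $\Delta_{u-1}=0$).

Project (2) orthogonally to this line, and then orthogonally to $Y_{u-1}(s)-\omega_u$, a vector of norm at most $2R$. This gives
$$|\Delta_u|\ge|D_pc_{w_u}|\,\ell_u,\qquad|\Delta_u|\ge\frac{1-\varepsilon}{2R}\,\ell_u\,|\Delta_{u-1}|.$$
By (3), there is a constant $c>0$ such that
$$|\Delta_u|\ge\lambda_u\max\big(|\Delta_{u-1}|,\operatorname{dist}(w_u,H_p)\big),\qquad\lambda_u:=\min(1,c\,\ell_u).\tag{6}$$
The density of $\mu$ is bounded and compactly supported, so $\mathbb P(\ell_u\le r\mid\mathcal F_{u-1})\le Cr^{d-1}$. Set $\chi:=2k+\frac12$, which is less than $d-1$. Then $\mathbb E(\lambda_u^{-\chi}\mid\mathcal F_{u-1})\le K$ for a constant $K\geq 2$.

Let $\Theta$ be the event $\{\theta(w_{t-m+1},\dots,w_t)>\gamma\}$, with $\gamma$ as in Lemma 3. On $\Theta$, one of these winners is at distance more than $\gamma$ from $H_p$. So (6) yields $|\Delta_t|\ge\gamma\,\lambda_{t-m+1}\cdots\lambda_t$. By Markov's inequality,
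$$\mathbb P(\Theta,\ |D_pY_t|\le2\eta)\le(2\eta/\gamma)^\chi K^m .$$

The maps $p\mapsto D_py$, $y\in\mathcal K$, are uniformly Lipschitz. The set $\mathcal P$ is parametrized by $(s,\nu,|s'-s|)$, which has $2k$ degrees of freedom. Hence there is a fixed set of $O(\eta^{-2k})$ pairs such that $\beta(y)<\eta$ implies $|D_py|\le2\eta$ for one of them. If $Y$ shifted by $t-m$ is a $\delta_0$-run, Lemma 3 bounds the probability of the complement of $\Theta$, and
$$\mathbb P(\beta(Y_t)<\eta)\le C\eta^{1/2}K^m+(1-q_0)^{\lfloor m/m_0\rfloor}.$$

Take $\eta:=n^{-1/5}$ and $m:=\lfloor c'\log n\rfloor$, with $c'>0$ so small that $K^m\le n^{1/20}$ and $m\le t_n/2$. By (5) the last bound applies for $n$ large. It is then at most $n^{-3\alpha}$ for some $\alpha>0$. A union bound over the time window gives (b).

**Step 4: proof of (c).** Let $\mathcal G_l$ be the set of the $y\in\mathcal K$ for which there is an $r>1/l$ with the following property: every continuous map within uniform distance $r$ of $y$ takes the same value at two points at distance at least $1/l$. These sets are open and increase with $l$.

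Their union contains $\mathcal G\cap\mathcal K$. Indeed, at a transversal double point, $(s,s')\mapsto y(s)-y(s')$ maps a small $d$-dimensional disc diffeomorphically onto a neighbourhood of $0$. By Brouwer's degree, every uniformly close map has a zero in that disc.

Theorem 2(a), Lemma 1 and (5) now give $l$ and $q'>0$ such that $\mathbb P(Y_t\in\mathcal G_l)\ge q'$ for $n$ large and all $t\ge t_n$. The interpolation of $X_t$ is within $O(1/n)$ of $Y_t$. So (c) holds with $q:=\min(q',1/l)$. □

These results concern a fixed gain. They do not imply the *weak* self-organization of [7], which asks that all the attracting equilibria of the mean ODE be organized.

To see this, take the grid in any dimension $d$, with $a,b$ as in section 4, and let $\mu$ be uniform on two small balls of equal radius centred at $\pm e_1$. Consider the state
$$x_i=\frac{\sigma(i,b)-\sigma(i,a)}{\sigma(i,b)+\sigma(i,a)}\;e_1,\qquad i\in\mathbf I_n .$$
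Near it, $a$ wins on the ball centred at $-e_1$ and $b$ wins on the other one. The ODE then reads
$$2\dot x_i=\sigma(i,a)(-e_1-x_i)+\sigma(i,b)(e_1-x_i),$$
so this state is an attracting equilibrium. It is not organized, since units $(i_1,i_2)$ and $(i_2,i_1)$ have the same weight. Yet Theorems 1 and 3(a) apply to this $\mu$ as soon as $d\ge5$.
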